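# Limits of Randomized Mappings for Discretizing One Observed Continuous Action in Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Games with continuous actions are usually solved by keeping $k$ of the actions and mapping all others onto them. Kroer and Sandholm bounded the resulting error by $O(1/k)$ for Lipschitz payoffs and asked whether randomized mappings do better. We answer this for two-player zero-sum games with one publicly observed continuous action and payoffs that are affine in it, with bounded slope. The answer depends on the dimension $n$ of the mover's remaining strategy space, which is her number of private types if she does not move again. We consider the worst game of dimension $n$, and choose the points, the equilibrium, and the mapping optimally for it. Randomizing between the two neighboring points, as poker agents do, leaves the error at $\Theta(1/k)$ once $n\ge5$. Randomizing over all points gives a polynomial improvement for every fixed $n$, however large the opponent's strategy space is. The optimal exponent of $1/k$ is $2$ for $n=2$ and is strictly between $1$ and $2$ for every $n\ge3$. As $n$ grows, it lies between $1+\Omega(1/(\sqrt n\log^2n))$ and $1+O(\log n/n^{1/3})$.

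**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms; Theory

**Keywords:** Extensive-form games; discretization; action translation; randomized mappings; lower bounds

## 1. INTRODUCTION

Bets, bids, and prices are naturally modeled as points in an interval, while most equilibrium-finding algorithms need a finite game. The standard remedy is to solve the game restricted to $k$ points. When the opponent later plays some other point, the agent maps it to one of the $k$ and responds accordingly.

Kroer and Sandholm [11] gave general guarantees for this procedure. Their mappings are deterministic. For Lipschitz payoffs their bound is minimized by a uniform grid, where it is $O(1/k)$. They closed by asking whether randomizing over the nearest discrete points gives better discretizations in theory. There is good reason to expect so. Randomization is a form of interpolation, and interpolating a smooth function has error $O(1/k^2)$.

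We show that for an observed action the truth is generally in between. We study two-player zero-sum games in which Player 1 publicly chooses one number $x\in[0,1]$, and each leaf payoff is affine in $x$ with slope in $[-1,1]$. Let $n$ be the dimension of Player 1's strategy space apart from $x$. We put no limit on the size of Player 2's strategy space. The table gives the worst-case error when the points, the equilibrium of the discretized game, and the mapping are all chosen optimally for the game. Here $C$ and $\eta_0$ are positive absolute constants.

| Mapping | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| deterministic | $n\ge2$ | $1/(2k)$ | $1/(2k)$ |
| randomized over two neighbors | $n\ge5$ | $1/(2k)$ | $\Omega(1/k)$ |
| randomized | $n=2$ | $O(k^{-2})$ | $\Omega(k^{-2})$ |
| randomized | $n=3$ | $O(k^{-3/2})$ | $\Omega(k^{-2+\eta_0})$ |
| randomized | $n\ge2$ | $O_n\big(k^{-1-1/(C\sqrt n\log^2n)}\big)$ | $\Omega_n\big(k^{-1-C\log n/n^{1/3}}\big)$ |

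Thus the randomization used in practice does not improve the worst-case rate for $n\ge5$. Unrestricted randomization improves it for every $n$, but the quadratic rate already fails at $n=3$. The gain in the exponent is $n^{-\Theta(1)}$. We do not determine the exact power of $n$, which lies between $1/3$ and $1/2$.

Our work is related to two lines of research. The first is game abstraction. The bounds of [11] build on [10] and were followed by a more general framework [12]. Randomized mappings were proposed by Schnizlein et al. [19] and by Ganzfried and Sandholm [6], and were supported by examples, axioms, and experiments. Other work tunes the discrete points to the game [7, 3]. Nested subgame solving [4] avoids mappings by computing a new response during play. We borrow the notion of a safe response from subgame solving [5, 4], and our Lemma 2 is close to the support bound of Schmid et al. [18]. We know of no published guarantee better than $O(1/k)$ that is uniform over our class of games, and of no published lower bound above $k^{-2}$ for general mappings in fixed dimension.

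The second line concerns matrices with the sign pattern of the greater-than function. Testing them against the Hilbert matrix goes back to Kwapień and Pełczyński [13]; see also [21]. We combine this with a density-decrement argument modeled on that of Sudakov and Tomon [22]. Our lower bound for large $n$ starts from the standard low-rank approximation by random projection (see [1]). Our lower bound for $n=3$ was suggested by Antonelli and Young [2], who found that vertical curves in the Heisenberg group can have Hausdorff dimension above two. We give a direct construction with the estimate that we need.

## 2. EXTENSIVE-FORM GAMES

All games have two players, are zero-sum, and have perfect recall. Payoffs are those of Player 1. A strategy profile is an *$\epsilon$-Nash equilibrium* if neither player gains more than $\epsilon$ by deviating.

### 2.1 One-interval games

**Definition 1.** *In a* one-interval game, *nature moves first and Player 1 learns a type $t$ from a finite set $T$, where $t$ has probability $p_t>0$. Player 2 may also receive private information. Player 1 then chooses $x\in[0,1]$, which both players observe, and a finite game follows. The tree, the information sets, and nature's probabilities do not depend on $x$. Each leaf payoff is affine in $x$, with slope in $[-1,1]$.*

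A *plan* $s$ consists of a type $t(s)$ and a pure strategy of that type for the play after $x$. A *response* $r$ is a mixed strategy of Player 2 for the play after $x$. The expected payoff conditional on the type has the form
$$f(s,x,r)=f(s,0,r)+x\,\beta(s,r),\qquad|\beta(s,r)|\le1,$$
and is linear in $r$. We extend $\beta$ linearly to distributions $q$ over plans.

Associate with each plan the indicator vector of the leaves that have its type and are consistent with its actions. The *dimension* of the game is the dimension of the span of these vectors. Since $f$ is linear in this vector, in a game of dimension at most $n$ every matrix $(\beta(q_i,r_j))_{i,j}$ has rank at most $n$. Plans of different types have disjoint supports, so also $|T|\le n$.

If Player 1 does not move after choosing $x$, the dimension is $|T|$. Our lower bounds use another special case, the *$n$-row game*. It has one type, and after $x$ is announced the players simultaneously choose one of $n$ rows and one of finitely many columns. It has dimension $n$ and satisfies the structural condition in [11, Definition 1].

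### 2.2 Mappings and error

For a finite $X\subset[0,1]$, let $\Gamma_X$ be the game with $x$ restricted to $X$, and let $\mathrm{val}(X)$ be its value. A strategy of Player 2 in $\Gamma_X$ is a list of responses $(r_a)_{a\in X}$.

**Definition 2.** *A* $k$-point scheme *consists of a set $X$ of at most $k$ points, a Nash equilibrium of $\Gamma_X$, and a* mapping *$g$ from $[0,1]$ to distributions over $X$ that sends each $a\in X$ to itself. The mapping is* deterministic *if every $g(x)$ is a point mass. It is a* neighbor mapping *if every $g(x)$ is supported on the nearest point of $X$ on each side of $x$.*

In the full game, Player 1 follows her equilibrium strategy, and Player 2 answers $x$ with $r_{g(x)}=\mathbb E_{a\sim g(x)}r_a$. The *error* of the scheme is the least $\epsilon$ for which this profile is an $\epsilon$-Nash equilibrium. Player 1 uses only points of $X$, so Player 2 has no profitable deviation. The error is therefore
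$$\sum_{t\in T}p_t\sup_{x,\;s:\,t(s)=t}f(s,x,r_{g(x)})-\mathrm{val}(X).\tag{1}$$

Let $E_n(k)$ be the supremum, over one-interval games of dimension at most $n$, of the infimum of (1) over $k$-point schemes. It is nondecreasing in $n$. The *optimal exponent* is $\liminf_{k\to\infty}\log(1/E_n(k))/\log k$. The following simple fact is our baseline.

**Proposition 1.** *Every one-interval game has a $k$-point scheme with a deterministic neighbor mapping and error at most $1/(2k)$. In some 2-row game, every $k$-point scheme with a deterministic mapping has error at least $1/(2k)$.*

PROOF. As in [11], take the points $(i-\frac12)/k$ and map to the nearest one. Replacing $x$ by that point changes each payoff by at most $1/(2k)$.

For the lower bound, let the columns be $y\in\{0,1\}$ and let the rows pay $\pm(x-y)$. Then $\mathrm{val}(X)=0$, and the equilibrium response $r_a$ has mean $a$. Some $x$ is at distance at least $1/(2k)$ from $X$, and there one of the rows earns at least $1/(2k)$. □

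## 3. OVERVIEW OF OUR APPROACH

Suppose that the response $r_a$ keeps Player 1 at or below her equilibrium payoff when she plays $a$. If it is used against $x$ instead, she gains at most $(x-a)\beta(s,r_a)$. Randomization helps when these terms cancel. By the minimax theorem, they fail to cancel only if there is a distribution $q$ over plans such that $\beta(q,r_a)$ is positive for all discrete points left of $x$ and negative for all those right of $x$.

Many such failures produce a low-rank matrix that is positive on and below the diagonal and negative above it. Section 4 bounds the size of such matrices, and with it the number of points used by a bisection algorithm. Section 5 goes in the other direction: it builds low-rank functions with this sign pattern that are unusually large near the diagonal, and turns them into games.

## 4. DISCRETIZATION QUALITY BOUNDS

### 4.1 Safe responses

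Given $V\in\mathbb R^T$, call a response $r$ *safe at $x$* if $f(s,x,r)\le V_{t(s)}$ for every plan $s$.

**Lemma 2.** *For every one-interval game there are $V\in\mathbb R^T$ and a set $X_0$ of at most $|T|$ points such that every $x$ has a safe response, and $\mathrm{val}(X)=p\cdot V$ for every finite $X\supseteq X_0$.*

PROOF. Let $K_x$ be the set of vectors $V$ for which $x$ has a safe response. It is closed, convex, bounded below, and closed under increasing coordinates. Player 2 chooses a response to each point separately, so
$$\mathrm{val}(X)=\min\Big\{p\cdot V:\;V\in\bigcap_{a\in X}K_a\Big\}.$$
The value is continuous in the points, so among sets of at most $|T|$ points some $X_0$ has the largest value $v^*$.

The sets $K_x\cap\{p\cdot V=v^*\}$ are compact and convex, and lie in an affine space of dimension $|T|-1$. By the choice of $v^*$, any $|T|$ of them intersect. Helly's theorem gives a vector $V$ in all of them. For $X\supseteq X_0$, the displayed formula gives $v^*=\mathrm{val}(X_0)\le\mathrm{val}(X)\le p\cdot V=v^*$. □

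### 4.2 Ordered matrices

**Definition 3.** *A square matrix $M$ is* ordered *if $M_{ij}\ge0$ for $i>j$ and $M_{ij}\le0$ for $i<j$. An* $(n,\delta)$-chain *is an ordered matrix of rank at most $n$, with entries in $[-1,1]$ and all diagonal entries at least $\delta$.*

Principal submatrices of an ordered matrix are ordered. We write $M_{PQ}$ for the submatrix with rows $P$ and columns $Q$, $\sigma_l$ for the singular values in decreasing order, and $\|\cdot\|_{\rm tr}$ for their sum. The factorization norm $\gamma(M)$ is the minimum of $\max_{i,j}|u_i||v_j|$ over Euclidean vectors with $M_{ij}=\langle u_i,v_j\rangle$. It is at least $\max_{i,j}|M_{ij}|$ and does not increase when passing to submatrices. We use five standard facts.

- **(F1)** A matrix of rank at most $n$ with entries in $[-1,1]$ has such a factorization in $\mathbb R^n$ with $|u_i||v_j|\le\sqrt n$ (John's theorem; see [15]).
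- **(F2)** $\gamma(M)=\max_{\mu,\nu}\|M^{\mu,\nu}\|_{\rm tr}$ over probability vectors $\mu,\nu$, where $M^{\mu,\nu}_{ij}=\sqrt{\mu_i\nu_j}\,M_{ij}$ [14].
- **(F3)** $\sum D_{ij}M_{ij}\le2\gamma(M)\max\sum D_{ij}\phi_i\psi_j$, where the maximum is over $\phi_i,\psi_j\in[-1,1]$ (Grothendieck's inequality [9]).
- **(F4)** $\sum_{i\ne j}a_ib_j/(i-j)\le\pi|a||b|$ for real vectors $a,b$ (Hilbert's inequality [20]).
- **(F5)** $\sum_l|\sigma_l(M)-\sigma_l(M')|\le\|M-M'\|_{\rm tr}$ [16].

We first show that an ordered matrix contains two large index sets that barely interact.

**Lemma 3.** *Let $0<\eta\le1$. Let $M$ be ordered, of size $N\ge2^{48/\eta}$ and rank at most $n$, with $\gamma(M)\le1$. Then there are disjoint index sets $P,Q$, each of size at least $2^{-48/\eta}N$, with $\gamma(M_{PQ}),\gamma(M_{QP})\le6\eta\sqrt n$.*

PROOF. Discard at most half of the indices, so that the size $N'$ is a power of two. Let $W_{ij}=|M_{ij}|+|M_{ji}|$, which equals $M_{ij}-M_{ji}$ for $i>j$.

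*Step 1: small mean.* Apply (F4) to each coordinate of an optimal factorization of $M$, and use Cauchy–Schwarz. This gives
$$\sum_{i>j}\frac{W_{ij}}{i-j}=\sum_{i\ne j}\frac{M_{ij}}{i-j}\le\pi N'.$$
Let $L=\lceil4\pi/\eta\rceil$. For each $l=1,\dots,L$, divide the indices into consecutive blocks of size $m=N'2^{-l}$, forming $N'/(2m)$ pairs of sibling blocks. Two indices lie in opposite siblings for at most one $l$, and they then differ by less than $2m$. If $W$ had mean above $\eta$ on every sibling pair, the sum would exceed $LN'\eta/4\ge\pi N'$. So there are siblings $P,Q$, with $P$ to the right of $Q$, such that $W_{PQ}$ has mean at most $\eta$. This matrix is nonnegative and equals $M_{PQ}-M_{QP}^\top$, so $\gamma(W_{PQ})\le2$.

*Step 2: small variance.* Suppose $W_{PQ}$ is $m\times m$ with $m$ even, and its entries have mean $b$ and variance $\sigma^2$. Let $b-\Delta$ be the least mean of an $\frac m2\times\frac m2$ submatrix. We claim that $\Delta\ge\sigma^2/32$.

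Let $F(\phi,\psi)$ be the average of $(W_{ij}-b)\phi_i\psi_j$ over $P\times Q$, so $F(\mathbf1,\mathbf1)=0$. For sign vectors $\phi,\psi$ that sum to zero, the definition of $\Delta$ gives
$$F(\phi,\mathbf1)+F(\mathbf1,\psi)+F(\phi,\psi)\ge-\Delta.$$
By taking convex combinations, this extends to all $\phi,\psi\in[-1,1]^m$ that sum to zero. Setting one vector to zero and varying the sign of the other gives $|F(\phi,\mathbf1)|,|F(\mathbf1,\psi)|\le\Delta$. Averaging over $\pm(\phi,\psi)$, and then changing the sign of $\psi$, gives $|F(\phi,\psi)|\le\Delta$.

Every vector in $[-1,1]^m$ is $a\mathbf1+2\phi$ with $|a|\le1$ and $\phi$ as above. Hence $F\le8\Delta$ on $[-1,1]^m\times[-1,1]^m$. Since $\sigma^2$ is the average of $(W_{ij}-b)W_{ij}$, (F3) gives $\sigma^2\le32\Delta$, as claimed.

While the variance exceeds $\eta^2$, pass to the half-size submatrix of least mean. The mean stays nonnegative, so this happens fewer than $32/\eta$ times. The assumption on $N$ keeps the size even throughout. We end with sets $P,Q$ of a common size $m$ on which $W_{ij}^2$ has mean at most $2\eta^2$.

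*Step 3: small norm.* Both $M_{PQ}$ and $M_{QP}$ now have Frobenius norm at most $\sqrt2\eta m$. Their trace norms are thus at most $\kappa m$, where $\kappa=\eta\sqrt{2n}$. The singular value decomposition factors each of them so that the squared lengths of the row vectors, and those of the column vectors, sum to at most $\kappa m$.

Each index receives two vectors in this way. By Markov's inequality, for at least half of $P$ and at least half of $Q$, the two squared lengths sum to at most $4\kappa$. On these halves both norms $\gamma$ are at most $4\kappa\le6\eta\sqrt n$. In total we halved at most $L+32/\eta+2\le48/\eta$ times. □

For $n\ge2$, define
$$c_n=\min\big\{n-1,\;1152\sqrt n\,\lceil\log_2(4n)\rceil^2\big\}.$$

**Lemma 4.** *For $n\ge2$ and $0<\delta\le1$, every $(n,\delta)$-chain has size $O_n(\delta^{-c_n})$.*

PROOF. Take the factorization in (F1) and normalize all vectors to unit length. Then $\langle u_i,v_i\rangle\ge\delta/\sqrt n$, while $\langle u_i,v_j\rangle\le0$ for $j>i$. So the $v_j$ are $\delta/\sqrt n$-separated on the unit sphere of $\mathbb R^n$, and there are $O_n(\delta^{-(n-1)})$ of them.

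For the second exponent, put $J=\lceil\log_2(4n)\rceil$, $\eta=1/(24J\sqrt n)$, and $c=48J/\eta=1152J^2\sqrt n$. We claim that every ordered matrix $M$ of rank at most $n$ and size $N\ge2^c$ has a principal submatrix of size at least $2^{-c}N$ whose norm $\gamma$ is at most $\gamma(M)/2$.

We may scale so that $\gamma(M)=1$. For an index set $I$ and $\tau>0$, define
$$\rho_\tau(I)=\max_{\mu,\nu}\sum_l\min\{\sigma_l(M_{II}^{\mu,\nu}),\tau\}.$$
Apply Lemma 3 to $M_{II}$, obtaining $P,Q\subseteq I$ with $\gamma(M_{PQ}),\gamma(M_{QP})\le1/(4J)$. Let $Y_P$ and $Y_Q$ be weighted matrices that attain $\rho_{2\tau}(P)$ and $\rho_{2\tau}(Q)$. On $I$, use the averages of their row weights and of their column weights. By (F2), the resulting matrix is $\frac12Y_P\oplus\frac12Y_Q$, padded with zeros, plus a matrix of trace norm at most $1/(4J)$. By (F5),
$$\rho_\tau(I)\ge\tfrac12\rho_{2\tau}(P)+\tfrac12\rho_{2\tau}(Q)-\tfrac1{4J}.$$
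Thus, by passing to $P$ or $Q$, we can double $\tau$ while increasing $\rho$ by at most $1/(4J)$.

Start with all indices and $\tau=1/(4n)$, where the rank bound gives $\rho_\tau\le1/4$. After $J$ steps, at least $2^{-c}N$ indices remain, $\tau\ge1$, and $\rho_\tau\le1/2$. All singular values are at most $1$, so $\rho_\tau$ now equals $\gamma$ by (F2). This proves the claim.

A chain has $\gamma\le\sqrt n$, and each of its nonempty principal submatrices has $\gamma\ge\delta$. If $N\ge2^{cj}$, the claim can be applied $j$ times, so $\delta\le2^{-j}\sqrt n$. Hence $N\le(2\sqrt n/\delta)^c$. □

### 4.3 The bisection algorithm

We now refine a grid wherever no mixture of its responses is good enough. The procedure resembles sandwich algorithms for convex functions [17].

**Theorem 5.** *For every $n\ge2$, $E_n(k)=O_n(k^{-1-1/c_n})$.*

PROOF. Fix a game, let $0<\epsilon<1$, and write $c=c_n$. Take $V$ and $X_0$ from Lemma 2, and fix a safe response $r_a$ for every $a\in[0,1]$. Say that a finite set $G$ *covers* $x$ if some mixture $r$ of $\{r_a:a\in G\}$ has $f(s,x,r)\le V_{t(s)}+\epsilon$ for all $s$. Every point within $\epsilon$ of $G$ is covered, and adding points to $G$ preserves coverage.

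Start with $G=\{0,1\}$. Call a gap between consecutive points *bad* if it contains an uncovered point. In each round, add the midpoints of all bad gaps. By induction, all bad gaps in round $j=0,1,\dots$ have length $h=2^{-j}$. None remain once $h\le2\epsilon$.

Consider one round. Let the bad gaps have left endpoints $a_1<\dots<a_N$, and choose an uncovered point $x_i$ in the $i$th gap. By the minimax theorem there is a distribution $q_i$ over plans such that, for every $a\in G$,
$$\epsilon<\mathbb E_{s\sim q_i}\big[f(s,x_i,r_a)-V_{t(s)}\big]\le(x_i-a)\,\beta(q_i,r_a).\tag{2}$$
The second inequality holds because $r_a$ is safe at $a$.

Put $M_{il}=\beta(q_i,r_{a_l})$. We have $a_l<x_i$ for $l\le i$ and $a_l>x_i$ for $l>i$. So (2) shows that $M$ is ordered and that $M_{ii}>\epsilon/h$. It is an $(n,\epsilon/h)$-chain, and Lemma 4 gives
$$N\le\min\big\{1/h,\;O_n((h/\epsilon)^c)\big\}.$$
Use the first bound when $h\ge\epsilon^{c/(c+1)}$ and the second otherwise. Both sums over rounds are geometric, so the final $G$ has $O_n(\epsilon^{-c/(c+1)})$ points.

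Let $X=G\cup X_0$. The responses $(r_a)_{a\in X}$ hold Player 1 to $p\cdot V=\mathrm{val}(X)$ in $\Gamma_X$, so they are part of a Nash equilibrium. Map each $a\in X$ to itself, and every other $x$ to the weights of a covering mixture. By (1), the error is at most $\epsilon$. Solving for $\epsilon$ in terms of $k$ proves the bound for large $k$, and Proposition 1 handles small $k$. □

## 5. LOWER BOUNDS

The hard games in this section are $n$-row games whose columns are the points $y\in\{0,\xi,2\xi,\dots,1\}$. The spacing $\xi$ is chosen after $k$, so the games depend on $k$. The lower bounds in Sections 5.1–5.3 hold even if the $k$ responses are arbitrary and need not come from an equilibrium.

### 5.1 Ladders

**Definition 4.** *An* $(n,\alpha)$-ladder *is a bounded map $\chi:[0,1]\to\mathbb R^{n-1}$, together with affine functions $\ell_y$ on $\mathbb R^{n-1}$ with uniformly bounded coefficients, such that for some $\kappa>0$,*
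$$(x-y)\,\ell_y(\chi(x))\ge\kappa|x-y|^{1+\alpha}\qquad\text{for all }x,y\in[0,1].$$

**Lemma 6.** *If an $(n,\alpha)$-ladder exists, then $E_n(k)=\Omega(k^{-1-\alpha})$, with a constant that depends only on the ladder.*

PROOF. Let $e_1,\dots,e_n$ be the vertices of a simplex containing the image of $\chi$, and let $C=\sup_{y,s}|\ell_y(e_s)|$. Let row $s$ pay $(x-y)\ell_y(e_s)/C$ against column $y$. Player 2 can choose the column nearest to $x$, so $\mathrm{val}(X)\le\xi$ for every $X$.

Consider any $k$ responses. Each is a distribution over $y$. Choose a median of each, and then a point $x$ at distance at least $1/(2k)$ from all these medians. Every response, and hence every mixture of them, puts mass at least $1/2$ on columns with $|x-y|\ge1/(2k)$. For any such mixture,
$$\mathbb E\big[(x-y)\ell_y(\chi(x))\big]\ge\tfrac\kappa2(2k)^{-1-\alpha}.$$
Since $\chi(x)$ is a convex combination of the $e_s$, some row earns at least $\frac{\kappa}{2C}(2k)^{-1-\alpha}$. Take $\xi$ to be at most half of this and apply (1). □

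### 5.2 Self-similar ladders

We build ladders in the Heisenberg group $\mathbb R^m\times\mathbb R^m\times\mathbb R$, whose product is
$$(u,v,z)(u',v',z')=(u+u',\;v+v',\;z+z'+\langle u,v'\rangle).$$
For $\omega=(u,v,z)$ and $\omega'=(u',v',z')$, the last coordinate of $\omega^{-1}\omega'$ is
$$Z(\omega,\omega')=z'-z-\langle u,v'-v\rangle.$$
It is affine in $(v',z')\in\mathbb R^{m+1}$, and is unchanged when both arguments are multiplied on the left by the same element. The map $D_\lambda(u,v,z)=(\lambda u,\lambda v,\lambda^2z)$ is an automorphism that multiplies $Z$ by $\lambda^2$.

**Lemma 7.** *Let $B\ge2$, and let $\omega_i=(u_i,v_i,z_i)$, $0\le i<B$, satisfy $|u_i|,|v_i|\le R$ and $z_i\in[0,H]$. Let $0<\lambda\le1/2$, $U=R/(1-\lambda)$, and $H'=(H+2\lambda RU)/(1-\lambda^2)$. Suppose that for all $i\ne j$,*
$$\operatorname{sgn}(j-i)\,Z(\omega_i,\omega_j)>\lambda^2(H'+2U^2)+\lambda U\big(|u_j-u_i|+|v_j-v_i|\big).\tag{3}$$
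*Then there is an $(m+2,\alpha)$-ladder with $\alpha=\log(\lambda^{-2})/\log B$.*

PROOF. For a sequence $d=(d_1,d_2,\dots)$ of base-$B$ digits, define
$$\omega(d)=\omega_{d_1}\cdot D_\lambda\omega_{d_2}\cdot D_\lambda^2\omega_{d_3}\cdots.$$
The $l$th factor changes each coordinate by $O(\lambda^l)$, so the product converges. It satisfies $\omega(d)=\omega_{d_1}D_\lambda\omega(d_2,d_3,\dots)$, and its first two components have length at most $U$. Unrolling the recursion, its last coordinate is $\sum_l\lambda^{2(l-1)}(z_{d_l}+\varepsilon_l)$ with $|\varepsilon_l|\le\lambda RU$. This coordinate therefore stays in an interval of length $H'$.

Let $\zeta=(u,v,z)$ and $\zeta'=(u',v',z')$ be any two points of the form $D_\lambda\omega(d)$. Expanding the product gives
$$Z(\omega_i\zeta,\omega_j\zeta')-Z(\omega_i,\omega_j)=z'-z+\langle u_j-u_i,v'\rangle-\langle u,\;v_j-v_i+v'-v\rangle.$$
Here $|u|,|v|,|v'|\le\lambda U$ and $|z'-z|\le\lambda^2H'$. So the absolute value of this difference is at most the right side of (3). There are finitely many pairs $i\ne j$, so for some $\kappa>0$ we always have
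$$\operatorname{sgn}(j-i)\,Z(\omega_i\zeta,\omega_j\zeta')\ge\kappa.$$

Identify each $x\in[0,1]$ with one of its base-$B$ expansions. Suppose $x\ne y$ first differ in digit $l$. Then $x-y$ has the sign of $x_l-y_l$, and $|x-y|\le B^{-(l-1)}$. Canceling the common prefix and rescaling gives
$$\operatorname{sgn}(x-y)\,Z(\omega(y),\omega(x))\ge\kappa\lambda^{2(l-1)}=\kappa B^{-\alpha(l-1)}\ge\kappa|x-y|^\alpha.$$
Let $\chi(x)$ be the last $m+1$ coordinates of $\omega(x)$, and let $\ell_y=Z(\omega(y),\cdot)$. □

### 5.3 General mappings

We first show that dimension two is the last in which the quadratic rate holds.

**Theorem 8.** *We have $E_2(k)=\Theta(k^{-2})$. There is $\eta_0>0$ such that $E_3(k)=\Omega(k^{-2+\eta_0})$.*

PROOF. Taking $\chi(x)=x$ and $\ell_y(w)=w-y$ gives a $(2,1)$-ladder. Since $c_2=1$, Lemma 6 and Theorem 5 give the first statement.

For the second, let $m=1$ and consider the curve
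$$\theta(t)=\Big(\frac{\sin50t}{10},\;\frac{\cos50t}{10},\;t+\frac{\sin100t}{400}\Big),\qquad t\in[0,1].$$
Differentiating gives
$$\frac{\partial}{\partial t}Z(\theta(t'),\theta(t))=\frac54+\frac{\sin50t\,(\sin50t'-\sin50t)}2\ge\max\Big\{\frac14,\;\frac54-25|t-t'|\Big\}.$$
For large $B$, put $\omega_i=\theta(i/B)$, and let $S_{ij}$ be the left side of (3). Integrating, we get
$$S_{ij}\ge\frac{|i-j|}{4B}\qquad\text{and}\qquad S_{ij}\ge\frac1B\Big(\frac54-\frac{100}B\Big).$$
The second inequality follows from the first when $|i-j|\ge5$, and from the second term of the maximum when $|i-j|\le4$.

Take $R=1/10$, $H=401/400$, and $\lambda^2=9/(8B)$. As $B\to\infty$, we have $H'+2U^2\to1.0225$. So for large $B$, the first term on the right of (3) is at most $1.16/B\le0.93\,S_{ij}$. The first two coordinates of $\theta$ are 5-Lipschitz, so the second term is at most $10\lambda U|i-j|/B\le40\lambda US_{ij}$. This is below $0.07\,S_{ij}$ for large $B$.

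Hence (3) holds for some fixed $B$. Lemma 7 gives a $(3,\alpha)$-ladder with $\alpha=\log(8B/9)/\log B<1$, and Lemma 6 finishes the proof. □

With more rows, the exponent approaches one.

**Theorem 9.** *There is an absolute constant $C$ such that $E_n(k)=\Omega_n\big(k^{-1-C\log n/n^{1/3}}\big)$ for all $n\ge2$.*

PROOF. Let $B=2^L$, and write each index $0\le i<B$ as an $L$-bit string. We use vectors whose coordinates are indexed by nonempty strings of length at most $L$. Let $a_i$ be the indicator of the prefixes of $i$. Let $b_j$ have entry $1-2j_l$ at the string $(j_1,\dots,j_{l-1},1-j_l)$ for each $l$, and zero elsewhere. These vectors have length $\sqrt L$. Only the first differing bit contributes to an inner product, so $\langle a_i,b_j\rangle=\operatorname{sgn}(i-j)$.

By the Johnson–Lindenstrauss lemma [8], any $N$ vectors admit a linear map into dimension $O(\varepsilon^{-2}\log N)$ that changes each inner product $\langle a,b\rangle$ among them by at most $\varepsilon|a||b|$. Use $\varepsilon=1/(4L)$. We obtain $u_i,v_j\in\mathbb R^m$ with $m=O(L^3)$, lengths at most $R=2\sqrt L$, and
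$$|\langle u_i,v_j\rangle-\operatorname{sgn}(i-j)|\le1/4\qquad\text{for all }i,j.$$

Put $\omega_i=(u_i,v_i,0)$ and $H=0$. Then $Z(\omega_i,\omega_j)=\langle u_i,v_i\rangle-\langle u_i,v_j\rangle$, so the left side of (3) is at least $1/2$. For $\lambda\le1/2$ we have $U\le2R$ and $H'\le\frac83R^2$, so the right side is at most $14\lambda R^2=56\lambda L$. Thus (3) holds with $\lambda=1/(200L)$.

Lemma 7 gives an $(m+2,\alpha)$-ladder with $\alpha=2\log_2(200L)/L$. For large $n$, choose $L=\Theta(n^{1/3})$ with $m+2\le n$ and apply Lemma 6. The remaining values of $n$ follow from $E_n(k)\ge E_2(k)$ by enlarging $C$. □

### 5.4 Neighbor mappings

The mapping in Theorem 5 may mix the responses of many discrete points. We now show that the two neighbors are not enough. Here we do use the requirement that the responses come from an equilibrium of $\Gamma_X$.

**Theorem 10.** *There is an absolute constant $\kappa_0>0$ such that, for every $k$, there is a 5-row game in which every $k$-point scheme with a neighbor mapping has error at least $\kappa_0/k$.*

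PROOF. Let $\Phi$ be a smooth embedding of the torus $\mathbb R^2/\mathbb Z^2$ in $\mathbb R^3$, and put $\varphi(t)=\Phi(t,\sqrt2t)$. This curve is bounded and Lipschitz. For $t\ge1$, let $i$ and $j$ be the integers nearest to $\sqrt2t$ and $t$. Then
$$1\le|i^2-2j^2|\le5t\,|i-\sqrt2j|\le5t\big(|i-\sqrt2t|+\sqrt2|t-j|\big).$$
Since $\Phi$ is bi-Lipschitz, there is $\kappa>0$ with
$$\|\varphi(t)-\varphi(t')\|_1\ge\kappa/|t-t'|\qquad\text{whenever }|t-t'|\ge1.\tag{4}$$

Let $b(y)=(1,\varphi(ky))\in\mathbb R^4$, and let $e_1,\dots,e_5$ be the vertices of a simplex containing $[-2,2]^4$. Let row $s$ pay $(x-y)(\langle e_s,b(y)\rangle-y)/C$ against column $y$, where the absolute constant $C$ keeps all slopes in $[-1,1]$.

For a response $r$, put $w=\mathbb E_r[(x-y)b(y)]$, whose first coordinate is $w_1=\mathbb E_r(x-y)$. We have $\max_s\langle e_s,w\rangle\ge2\|w\|_1\ge\|w\|_1+xw_1$. Subtracting $\mathbb E_r[(x-y)y]$ gives
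$$C\max_sf(s,x,r)\ge\mathbb E_r(x-y)^2+\big\|\mathbb E_r[(x-y)b(y)]\big\|_1.\tag{5}$$

As before, $\mathrm{val}(X)\le\xi$. So in any equilibrium of $\Gamma_X$, (5) gives $\mathbb E_{r_a}(a-y)^2\le C\xi$ for every $a\in X$. The function $y\mapsto(x-y)b(y)$ is $O(k)$-Lipschitz. By (1) and (5), the error is therefore at least
$$\frac1C\sup_x\big\|\mathbb E_{a\sim g(x)}[(x-a)b(a)]\big\|_1-O(k\sqrt\xi).$$
Since $\xi$ can be arbitrarily small, it suffices to show that the supremum is $\Omega(1/k)$.

If $0$ or $1$ is at distance at least $1/(2k)$ from $X$, take it as $x$. It has only one neighbor, and the first coordinate gives the bound. Otherwise two consecutive points $a<a'$ of $X$ have $h=a'-a\ge1/k$. Let $x$ be their midpoint, and let $\mu$ be the probability that it maps to $a$. The vector in question is
$$w=\tfrac h2\big(\mu b(a)-(1-\mu)b(a')\big)=\tfrac h4\big(b(a)-b(a')\big)+\tfrac{w_1}2\big(b(a)+b(a')\big).$$
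By (4),
$$\big(1+\sup_y\|b(y)\|_1\big)\|w\|_1\ge\frac h4\cdot\frac\kappa{kh}=\frac\kappa{4k}.\qquad\square$$

## 6. SCOPE OF THE RESULTS

The polynomial improvement extends from affine to smooth payoffs.

**Corollary 11.** *Suppose that in Definition 1 each leaf payoff instead has a 1-Lipschitz derivative with values in $[-1,1]$. Then for $n\ge2$, every such game of dimension at most $n$ has a $k$-point scheme with error $O_n(k^{-1-1/(2c_n+1)})$.*

PROOF. Lemma 2 holds unchanged. Divide $[0,1]$ into $\lceil\epsilon^{-1/2}\rceil$ equal windows, and run the algorithm of Theorem 5 separately in each. Within a window the Taylor remainder is at most $\epsilon/2$, so (2) becomes
$$\epsilon/2<(x_i-a)\,\mathbb E_{s\sim q_i}\partial_xf(s,a,r_a).$$
These derivatives give an $(n,\epsilon/(2h))$-chain. With $c=c_n$, each window therefore receives $O_n((\epsilon^{-1/2})^{c/(c+1)})$ points. The total is $O_n(\epsilon^{-(2c+1)/(2c+2)})$. □

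Three other relaxations each remove the improvement entirely.

**Proposition 12.** *In each of the following settings, some game forces error $\Omega(1/k)$ for every choice of $k$ points and every randomized mapping.*

1. *Payoffs are only 1-Lipschitz in $x$, even in dimension one.*
2. *The equilibrium of $\Gamma_X$ is selected adversarially, even in dimension two.*
3. *Player 2 also takes an observed continuous action, discretized by the same $k$ points after every $x$.*

PROOF. (1) Use one row, with payoff $|x-y|$ against column $y\in\{0,\xi,\dots,1\}$. The median argument of Lemma 6 gives error at least $1/(4k)-\xi$.

(2) Let one row pay $0$, and let the other pay $x$, $x-1$, $-x$, and $1-x$ against four columns. Mixing columns produces $\pm(x-a)$ for any $a\in[0,1]$, and $\mathrm{val}(X)=0$. Choose $x^*$ at distance at least $1/(2k)$ from $X$, and let $r_a$ produce $\operatorname{sgn}(x^*-a)(x-a)$. These responses are optimal in $\Gamma_X$. Each concedes at least $1/(2k)$ to the second row at $x^*$, and so does every mixture.

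(3) Let Player 1 choose $x$, Player 2 choose $y$, and Player 1 then choose between the payoffs $\pm(x-y)$, with all moves observed. Player 2 can secure $0$ by playing $y=x$. So in an $\epsilon$-Nash equilibrium, no strategy of Player 1 earns more than $2\epsilon$. Against $k$ fixed values of $y$, she can earn $1/(2k)$. □

## 7. RELATION TO ACTION TRANSLATION IN POKER

Theorem 5 remains true if Player 1 may check instead of choosing $x$, where checking leads to a separate finite game and is kept in every discretization. In Lemma 2, we simply intersect each $K_x$ with the corresponding set for the check. The theorem thus covers endgames with one bet followed by a call or a fold, with errors measured in units of the betting range. There $n$ is the number of hands that the bettor can hold. The bound does not depend on the number of hands of the caller or on the correlation between hands.

The mappings developed for poker, including the pseudo-harmonic mapping [6], are neighbor mappings. Theorem 10 shows that no formula for their two probabilities, even one tailored to the game, beats $1/k$ on all one-interval games. Our hard games are not poker games, so this does not conflict with the good empirical performance of these mappings. It does mean that a better rate for them must rely on more than affine payoffs and bounded dimension.

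## 8. CONCLUSIONS

We studied how far randomized mappings can improve the $O(1/k)$ discretization bound in two-player zero-sum games with one observed continuous action and affine payoffs, when the equilibrium may be chosen. Neighbor mappings give no better worst-case rate in dimension five or more. General mappings give a polynomial improvement in every fixed dimension. The rate is quadratic in dimension two, is slower in every higher dimension, and has exponent $1+n^{-\Theta(1)}$.

Several questions remain. We did not find the exact exponent for any $n\ge3$, or the rate of neighbor mappings for $2\le n\le4$. The gap between $n^{-1/2}$ and $n^{-1/3}$ parallels the gap between the standard bounds $\Omega(\log^2B)$ and $O(\log^3B)$ on the approximate rank of the $B\times B$ greater-than matrix. Finally, Theorem 5 bounds the size of a discretization, and its construction uses the vector $V$ of Lemma 2. We make no claim that it can be computed faster than a uniform discretization of the same accuracy can be solved.
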